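\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\hr}{\hat{\mathbf{r}}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\begin{document}

\title{A Short Proof of No-Regret Caching with Noisy Request Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache that sees only unbiased estimates of its requests can still achieve
sublinear regret. Ben Mazziane, Faticanti, Neglia and Alouf proved this for the
Noisy-Follow-the-Perturbed-Leader (NFPL) algorithm, by reduction to a theorem of
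Kalai and Vempala. In this paper, we replace both the reduction and that theorem
with one short calculation. We average the optimal cost over the cube of
perturbations and differentiate with respect to the limits of integration. The
stability of the algorithm then comes down to the fact that a minimum moves no
more than its terms do. The proof uses only elementary calculus and gives the
original bound, with the same constant, for general decision sets and costs of
either sign. For caching with sampled requests, it also gives sharper bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

A cache must choose which files to store before it knows which will be
requested. When no statistical model of the requests can be trusted, a natural
goal is small \emph{regret}: the policy should incur few more misses than the
best fixed allocation~\cite{paschos}. Follow-the-Perturbed-Leader
(FPL)~\cite{hannan,kv} meets this goal by adding random noise to the request
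counters and storing the files whose perturbed counters are largest~\cite{bbs}.

Exact counters may be unavailable, for instance because requests are sampled.
Ben Mazziane et al.~\cite{source} therefore ran FPL on unbiased estimates and
called the result Noisy-Follow-the-Perturbed-Leader (NFPL). Their main theorem
bounds its regret over $T$ slots by $2\sqrt{\hat R\hat ADT}$, where $\hat R$,
$\hat A$ and $D$ bound the estimated costs, the estimates and the diameter of
the decision set.

Their proof, like the later one in~\cite{followup}, passes to an auxiliary
problem in which the estimates are the true costs, and then quotes
\cite[Thm.~1.1(a)]{kv}. Most of the work lies in that theorem. Its proof, which
is the simplest we know of in the literature, analyzes a second algorithm that
sees one slot into the future and then couples the decisions of the two.

In this paper, we work with optimal \emph{values} instead of optimal
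\emph{decisions}. We use the smoothed potential of Abernethy et
al.~\cite{alst}, together with the classical formula for the derivative of an
average over a cube~\cite{steklov,enw}. Neither tool is new. Our observation is
that, for uniform noise, this formula makes the required stability estimate
immediate. We contribute the following:
\begin{itemize}
\item We give a self-contained proof of the main theorem of~\cite{source}. It
needs no auxiliary problem, look-ahead algorithm, be-the-leader induction,
overlap estimate or coupling.
\item We obtain the constant $2$ for costs of either sign. In that generality,
the comparison with the look-ahead algorithm gives $3$.
\item We deduce caching bounds that improve those of~\cite{source} by a factor
of at least $2\sqrt2$. Their dependence on the sampling probability $f$ drops
from $1/f$ to $1/\sqrt f$.
\end{itemize}

Section~\ref{sec:background} fixes the model and reviews earlier analyses.
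Section~\ref{sec:analysis} contains the proof and its consequences for caching.
Section~\ref{sec:discussion} compares it with the classical proof and examines
the assumptions, and Section~\ref{sec:conclusion} concludes.

\section{System Description and Background}\label{sec:background}

\subsection{Caching Problem: Model and Notation}\label{ss:model}

We keep the notation of~\cite{source}. There are $N$ files, a cache that holds
$C$ of them, and time slots $t=1,\dots,T$.

\noindent\textbf{Cache state.} In slot $t$, the files left \emph{out} of the
cache are marked by a vector $\bx_t$ in
\begin{equation}\label{eq:X}
\mathcal X=\{\bx\in\{0,1\}^N:\norm{\bx}_1=N-C\}.
\end{equation}

\noindent\textbf{Requests and cost.} Once $\bx_t$ is chosen, a batch of $B$
requests arrives, $r_{t,i}$ of them for file $i$. The cost is the number of
misses, $\ip{\br_t}{\bx_t}$.

We write $\br_{1:t}=\br_1+\dots+\br_t$, with $\br_{1:0}=\mathbf 0$, and $\be_i$
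for the $i$-th unit vector. We denote by $M(\bz)$ a minimizer of $\ip{\bz}{\bx}$
over $\bx\in\mathcal X$, with ties broken in any measurable way.

\subsection{Caching and Online Learning}

Caching is a special case of online linear optimization. There,
$\br_1,\dots,\br_T$ are vectors in $\mathbb R^N$ fixed in advance, and
$\mathcal X\subset\mathbb R^N$ is any set on which the minimizers $M(\bz)$
exist. The best fixed decision is $\bx^*=M(\br_{1:T})$, and the regret of a
randomized algorithm $\mathcal A$ is
\begin{equation}
\mathcal R_T(\mathcal A)=\sup_{\br_1,\dots,\br_T}
\Big\{\sum_{t=1}^T\E\ip{\br_t}{\bx_t}-\ip{\br_{1:T}}{\bx^*}\Big\},
\end{equation}
where the supremum is over the admissible sequences. We prove the main theorem
in this general setting.

\subsection{Follow-the-Perturbed-Leader (FPL)}\label{ss:fpl}

FPL plays $M(\br_{1:t-1}+\bg_t)$, with $\bg_t$ uniform on $[0,\eta]^N$. The
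analysis of Kalai and Vempala~\cite{kv}, of which \cite[Sec.~3.3]{bhkm} gives a
compact account, replaces all the $\bg_t$ by a single $\bg$ and has four steps:
\begin{enumerate}
\item By induction, the look-ahead rule $M(\br_{1:t})$ has no positive regret
(the be-the-leader lemma).
\item Treating the noise as an extra cost vector bounds the regret of the rule
$M(\br_{1:t}+\bg)$.
\item The cube and its translate by $\br_t$ share a fraction at least
$1-\norm{\br_t}_1/\eta$ of their volume.
\item On the shared part, FPL and the perturbed look-ahead rule can be coupled
to make the same decision.
\end{enumerate}

Abernethy et al.~\cite{alst} instead view the mean decision as the gradient of a
smoothed potential, whose increments telescope. They treat Gaussian noise,
through Hessian estimates and a smoothing lemma from~\cite{dbw}. Bhattacharjee
et al.~\cite{bbs} analyze caching with Gaussian noise in the same spirit, and a
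related continuous-time argument for regularized algorithms appears
in~\cite{km}. For uniform noise, the potential is a \emph{Steklov average},
whose partial derivatives are differences between opposite faces of the
cube~\cite{steklov,enw}. We have not seen this fact used to prove the FPL bound.

\section{Analyzing NFPL}\label{sec:analysis}

Section~\ref{ss:nfpl} proves the general regret bound, and
Section~\ref{ss:caching} specializes the calculation to sampled requests.

\subsection{Noisy-Follow-the-Perturbed-Leader (NFPL)}\label{ss:nfpl}

In slot $t$, NFPL draws $\bg_t$ uniformly from $[0,\eta]^N$ and plays
\begin{equation}
\bx_t=M(\hr_{1:t-1}+\bg_t).
\end{equation}
It pays $\ip{\br_t}{\bx_t}$ but observes only a random estimate $\hr_t$ of
$\br_t$. The perturbations are independent of the estimates.

\begin{assumption}\label{as:unbiased}
The estimates are unbiased: $\E[\hr_t\mid\bx_t]=\br_t$.
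\end{assumption}

\begin{assumption}\label{as:bounded}
The estimates take values in a set $\hat{\mathcal B}$, and the following
constants are finite:
\begin{gather*}
\hat A=\sup_{\br\in\hat{\mathcal B}}\norm{\br}_1,\qquad
\hat R=\sup_{\br\in\hat{\mathcal B},\,\bx\in\mathcal X}|\ip{\br}{\bx}|,\\
D=\sup_{\bx,\bx'\in\mathcal X}\norm{\bx-\bx'}_1.
\end{gather*}
\end{assumption}

These are the hypotheses of~\cite{source}, with two conventions made explicit.
First, that paper assumes $\E\hr_t=\br_t$ and uses in its proof that $\hr_t$ is
independent of $\bx_t$; together these imply Assumption~\ref{as:unbiased}.
Second, it writes $\hat R$ without the absolute value, which changes nothing for
nonnegative costs; the theorem it quotes from~\cite{kv} has the absolute value.
Section~\ref{ss:assumptions} shows that the bound is false if either convention
is dropped. We take the three constants to be positive, since otherwise the
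regret is zero.

\begin{theorem}[Regret bound NFPL {\cite[Thm.~1]{source}}]\label{th:main}
Under Assumptions~\ref{as:unbiased} and~\ref{as:bounded}, for every $\eta>0$,
\[
\mathcal R_T(\mathrm{NFPL})\le\eta D+\hat R\hat AT/\eta .
\]
In particular, $\eta=\sqrt{\hat R\hat AT/D}$ gives
$\mathcal R_T(\mathrm{NFPL})\le2\sqrt{\hat R\hat ADT}$.
\end{theorem}

\begin{IEEEproof}
Let $\phi(\bz)=\min_{\bx\in\mathcal X}\ip{\bz}{\bx}$, which is Lipschitz because
$\mathcal X$ is bounded. With $\bg$ uniform on $[0,\eta]^N$, let
\[
\Phi(\by)=\E\,\phi(\by+\bg)=\eta^{-N}\int_{\by+[0,\eta]^N}\phi(\bz)\,d\bz .
\]

\emph{The gradient.} The variable $y_i$ occurs only in the limits of the $i$-th
integral. By the fundamental theorem of calculus,
\begin{equation}\label{eq:faces}
\partial_i\Phi(\by)=\frac1\eta\,
\E\big[\phi(\by+\bg^{i}+\eta\be_i)-\phi(\by+\bg^{i})\big],
\end{equation}
where $\bg^i$ is $\bg$ with its $i$-th coordinate set to zero. In particular,
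$\Phi$ is continuously differentiable. Trying $M(\by+\bg)$ in the minimum that
defines $\phi(\by+\bv+\bg)$ gives
$\Phi(\by+\bv)\le\Phi(\by)+\ip{\bv}{\E M(\by+\bg)}$ for all $\bv$, which forces
\begin{equation}\label{eq:grad}
\nabla\Phi(\by)=\E M(\by+\bg).
\end{equation}

\emph{One slot.} Let $\br\in\hat{\mathcal B}$ and $s\ge0$. Adding $s\br$ to
$\bz$ changes every $\ip{\bz}{\bx}$, and hence their minimum $\phi(\bz)$, by at
most $s\hat R$. So by~\eqref{eq:faces}, adding $s\br$ to $\by$ changes each
$\partial_i\Phi(\by)$ by at most $2s\hat R/\eta$. Since $\norm{\br}_1\le\hat A$
and $\int_0^12s\,ds=1$,
\begin{align}
\Phi(\by+\br)-\Phi(\by)&=\int_0^1\ip{\br}{\nabla\Phi(\by+s\br)}\,ds\nonumber\\
&\ge\ip{\br}{\nabla\Phi(\by)}-\hat R\hat A/\eta.\label{eq:slot}
\end{align}

\emph{The sum.} By Assumption~\ref{as:unbiased}, and then by averaging over
$\bg_t$ with~\eqref{eq:grad},
\[
\E\ip{\br_t}{\bx_t}=\E\ip{\hr_t}{\bx_t}=\E\ip{\hr_t}{\nabla\Phi(\hr_{1:t-1})}.
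\]
Summing~\eqref{eq:slot} with $\by=\hr_{1:t-1}$ and $\br=\hr_t$ therefore gives
\begin{align}
\sum_{t=1}^T\E\ip{\br_t}{\bx_t}
&\le\E\,\Phi(\hr_{1:T})-\Phi(\mathbf 0)+\hat R\hat AT/\eta\nonumber\\
&\le\ip{\br_{1:T}}{\bx^*}+\E\ip{\bg}{\bx^*-M(\bg)}\nonumber\\
&\qquad+\hat R\hat AT/\eta,\label{eq:sum}
\end{align}
where we used $\phi(\bz)\le\ip{\bz}{\bx^*}$ and $\E\hr_{1:T}=\br_{1:T}$.
Finally, $\ip{\bg}{\bx^*-M(\bg)}\le\norm{\bg}_\infty D\le\eta D$.
\end{IEEEproof}

\begin{remark}
The joint law of $\bg_1,\dots,\bg_T$ plays no role. The proof applies unchanged
whether the perturbation is redrawn in every slot or drawn only once.
\end{remark}

\subsection{NFPL for Caching}\label{ss:caching}

We now take $\mathcal X$ as in~\eqref{eq:X}. When the estimates are nonnegative,
both error terms in~\eqref{eq:sum} can be reduced.

\begin{corollary}[Regret bound NFPL caching]\label{co:caching}
In addition to Assumptions~\ref{as:unbiased} and~\ref{as:bounded}, suppose that
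$\hr_t\ge\mathbf 0$ and $\E\norm{\hr_t}_1^2\le V$ for all $t$. Then
$\eta=\sqrt{VT/C}$ gives
\[
\mathcal R_T(\mathrm{NFPL})\le\sqrt{VCT}.
\]
\end{corollary}

\begin{IEEEproof}
Adding $s\br\ge\mathbf 0$ to $\by$ raises both values of $\phi$
in~\eqref{eq:faces} by amounts in $[0,s\norm{\br}_1]$, so their difference
changes by at most $s\norm{\br}_1$. Hence~\eqref{eq:slot} holds with
$\norm{\br}_1^2/(2\eta)$ in place of $\hat R\hat A/\eta$. Next, each of
$\mathbf 1-M(\bg)$ and $\mathbf 1-\bx^*$ marks $C$ files, and $\bx^*$ is not
random. Thus
\begin{align*}
\E\ip{\bg}{\bx^*-M(\bg)}
&=\E\ip{\bg}{\mathbf 1-M(\bg)}-\E\ip{\bg}{\mathbf 1-\bx^*}\\
&\le C\eta-C\eta/2 .
\end{align*}
Summing as in~\eqref{eq:sum} bounds the regret by $C\eta/2+VT/(2\eta)$.
\end{IEEEproof}

We apply this to the two estimators of~\cite{source}. Both sample afresh in each
slot, so both satisfy Assumption~\ref{as:unbiased}.

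\noindent\textbf{NFPL-Fix.} This variant keeps $b$ uniformly chosen requests
from each batch and multiplies their counts by $B/b$.

\begin{corollary}[Regret bound NFPL-Fix]\label{co:fix}
With $\eta=B\sqrt{T/C}$,
\[
\mathcal R_T(\text{NFPL-Fix})\le B\sqrt{CT}.
\]
\end{corollary}

\begin{IEEEproof}
Here $\norm{\hr_t}_1=B$, so we may take $V=B^2$.
\end{IEEEproof}

\noindent\textbf{NFPL-Var.} This variant keeps each request independently with
probability $f$ and divides the counts by $f$.

\begin{corollary}[Regret bound NFPL-Var]\label{co:var}
With $V=B^2+B(1-f)/f$ and $\eta=\sqrt{VT/C}$,
\[
\mathcal R_T(\text{NFPL-Var})\le\sqrt{VCT}\le B\sqrt{CT/f}.
\]
\end{corollary}

\begin{IEEEproof}
The variable $f\norm{\hr_t}_1$ is binomial with parameters $B$ and $f$, so
$\E\norm{\hr_t}_1^2=V$. Also $V\le B^2/f$ because $B\ge1$.
\end{IEEEproof}

The corresponding bounds in~\cite{source}, for its own choices of $\eta$, are
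$2\sqrt2\,B\sqrt{CT}$ and $2\sqrt2\,(B/f)\sqrt{CT}$. The bound
in~\cite{followup} is also proportional to $1/f$. The rate $1/\sqrt f$ is the
one familiar from label-efficient prediction with experts~\cite{cls}. The case
$b=B$ of Corollary~\ref{co:fix} covers FPL with exact counters.

\section{Discussion}\label{sec:discussion}

\subsection{This proof vs.\ the classical proof}

The classical argument consists of the four steps in Section~\ref{ss:fpl} and,
on top of them, the three-term decomposition of the regret in~\cite{source}. We
retain the two uses of unbiasedness from~\cite{source} and the closing bound
$\eta D$ from~\cite{kv}. Everything else is replaced
by~\eqref{eq:faces}--\eqref{eq:slot}.

The saving has a simple cause. The decision $M(\bz)$ can jump, so comparing two
decisions requires an estimate of how often they differ. The value $\phi(\bz)$
cannot jump, and \eqref{eq:faces}--\eqref{eq:grad} express the mean decision
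through values alone. For the same reason we need none of the analytic tools
of~\cite{alst}: no Hessian, no almost sure uniqueness of the minimizer, and no
theorem on exchanging gradients and expectations.

The look-ahead algorithm also loses a factor when costs take both signs. Let
$N=1$, $\mathcal X=\hat{\mathcal B}=\{-1,1\}$ and $\eta\ge1$, so that
$\hat R=\hat A=1$. On $[-\eta,0]$ we have $\Phi'(y)=-1-2y/\eta$. At $y=-1$ and
$r=1$, inequality~\eqref{eq:slot} is thus an equality. In the same slot, the
expected cost of FPL exceeds that of the look-ahead rule by
$\Phi'(-1)-\Phi'(0)=2/\eta$. For signed costs, step~4 of Section~\ref{ss:fpl}
must therefore allow $2\hat R\hat A/\eta$ per slot. At the prescribed $\eta$,
this leads to the constant $3$ rather than $2$.

\subsection{Role of the assumptions}\label{ss:assumptions}

The following caching examples are not needed for the proof. They show that the
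two conventions of Section~\ref{ss:nfpl} cannot be omitted from the statement.

\noindent\textbf{Correlated estimates.} The condition $\E\hr_t=\br_t$ alone is
not enough. Let $N=2$, $C=1$ and $\br_t=(2,1)$. With probability $2/3$ let all
the estimates be $(3,0)$, and otherwise let them all be $(0,3)$. In the second
case NFPL stores the wrong file whenever $3(t-1)>\eta$, so its regret is linear
in $T$.

\noindent\textbf{Negative estimates.} Let the files be $0,\dots,n$, with $C=n$
and $T=100n$. Each batch requests files $1,\dots,n$ once each, so the optimal
cost is zero. Let $\hr_t=2\br_t-n\be_{I_t}$, where the $I_t$ are independent and
uniform on $\{1,\dots,n\}$. These estimates are unbiased. Without the absolute
value we would have $\hat R=2$, $\hat A\le3n$ and $D=2$, hence $\eta<18n$ and a
regret bound below $70n$.

However, the maximum load of $n$ balls thrown into $n$ bins tends to infinity in
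probability~\cite[Ch.~5]{mu}. So with probability $1-o(1)$, some file occurs at
least $218$ times among $I_1,\dots,I_n$. From then on its perturbed counter is
at most $2T-218n+\eta<0$, while that of file $0$ is nonnegative. NFPL then
stores file $0$ and misses once in each of the last $99n$ slots. Its regret is
at least $(99-o(1))n$.

\section{Conclusion}\label{sec:conclusion}

Under uniform noise, each coordinate of the mean decision of NFPL is an averaged
difference quotient of the optimal cost. This identity proves the regret bound
of Ben Mazziane et al.\ directly, contains the additive bound of Kalai and
Vempala as the noiseless case, and sharpens the guarantees for sampled requests.
Biased estimators such as the Count-Min Sketch, raised as future work
in~\cite{source}, are not treated here.

\end{document}
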